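# Sharp rates for the means of the inexact Halpern-type proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $v_n=J_{\beta_n}(\alpha_nu+(1-\alpha_n)v_{n-1}+e_n)$ be the inexact Halpern-type proximal iterates of a proper, convex, lower semicontinuous functional $\varphi$ having a minimizer. Let $w_n=\sigma_n^{-1}\sum_{k\le n}\beta_kv_k$, where $\sigma_n=\sum_{k\le n}\beta_k$. We determine the worst case of $\varphi(w_n)-\min\varphi$, up to constant factors, in every real Hilbert space. We assume that $\beta_n/\alpha_n$ is nondecreasing with relative increments $O(\alpha_n)$, and that $\|e_n\|\le\alpha_n\rho_n$ with $\rho_n$ nonincreasing. For $\alpha_n=1/(n+1)$, $\beta_n=n^b$ ($b\ge0$) and errors $O(\alpha_n)$, an estimate of Boikanyo and Moroşanu gives the rate $(\log n)/\sigma_n$. We show that this rate is attained in infinite dimension, whereas the exact order in $\mathbb R^d$, $d\ge2$, is $(\log n)^{1-2/d}/\sigma_n$. For the same parameters and summable errors, the order is $1/\sigma_n$ in all dimensions.

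**Keywords** Proximal point algorithm · prox-Tikhonov algorithm · Convex function · Weighted means · Convergence rate · Lower bound

**Mathematics Subject Classification** 47J25 · 47H05 · 90C25

## 1 Introduction

Throughout, $H$ is a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and $\varphi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, with a nonempty set $F$ of minimizers. For $t>0$, the resolvent $J_t=(I+t\partial\varphi)^{-1}$ is the nonexpansive map which sends $x$ to the minimizer of $t\varphi+\frac12\|\cdot-x\|^2$.

For the proximal point algorithm $v_n=J_{\beta_n}v_{n-1}$ (see Rockafellar [13]), Güler [7] proved in 1991 that $\varphi(v_n)-\min\varphi=O(1/\sigma_n)$, where $\sigma_n=\beta_1+\dots+\beta_n$. He also showed that the iterates may fail to converge strongly. The best constant in his estimate was found by Taylor, Hendrickx and Glineur [15], and it is attained on the real line.

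Kamimura and Takahashi [9] and Xu [17, 18] obtained strong convergence by adding an anchor $u$, as in Halpern's iteration [8]. We write the resulting method as

$$v_k=J_{\beta_k}\big(\alpha_ku+(1-\alpha_k)v_{k-1}+e_k\big),\qquad k\ge1,\tag{1}$$

with $\alpha_k\in(0,1)$, $\beta_k>0$ and errors $e_k$. Boikanyo and Moroşanu [2] proved its strong convergence under several sets of control conditions, which were later weakened by Wang and Cui [16]. They also considered the means

$$w_n=\frac1{\sigma_n}\sum_{k=1}^n\beta_kv_k .$$

After a shift of indices, Theorem 7 of [2] states that

$$\varphi(w_n)-\min\varphi=O\Big(\frac{1+\alpha_1+\dots+\alpha_n}{\sigma_n}\Big)\tag{2}$$

if either $\sum\|e_k\|<\infty$ or $\{e_k/\alpha_k\}$ is bounded. When $\alpha_k$ is of order $1/k$, this exceeds Güler's bound by the factor $\log n$.

The later quantitative results on (1) that we know of concern other quantities. Leuştean and Pinto [10] gave rates of metastability, and Cheval and Leuştean [5] gave rates of asymptotic regularity. Yang et al. [19] recently bounded the fixed point residual under weighted summability conditions on the errors.

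For related methods, both averaging and dimension are known to affect the rate. Uniform averaging can cost a logarithm in the stochastic gradient method [12]. The logarithm in the last-iterate bound for the subgradient method with constant steps disappears in fixed dimension [1]. The values along convex gradient flows can decay more slowly in infinite than in finite dimension [14]. None of these results decides whether (2) is sharp.

Our aim is to find the exact order which should stand on the right of (2). Put

$$\tau_k=\frac{\beta_k}{\alpha_k},\qquad \kappa_k=\frac{\sigma_k}{\tau_k},\qquad K_n=\max_{k\le n}\kappa_k ,$$

and let $\rho_k$ be prescribed relative tolerances. We use the conditions

$$\text{(H1)}\quad \tau_k\le\tau_{k+1}\le(1+\Lambda\alpha_k)\tau_k\quad\text{for some }\Lambda\ge1\text{ and all }k,$$

$$\text{(H2)}\quad 1\ge\rho_1\ge\rho_2\ge\dots\ge0 .$$

For nondecreasing $\tau_k$, (H1) is condition (C8)′ of [2] with "tends to zero" relaxed to "is bounded". It holds for $\alpha_k=(k+1)^{-a}$ and $\beta_k=k^b$ whenever $0<a\le1$ and $b\ge0$.

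We call the data $(\varphi,u,v_0,\{e_k\})$ *admissible* if

$$\|u-z\|\le1\quad\text{and}\quad\|v_0-z\|\le1\quad\text{for some }z\in F,\tag{3}$$

and $\|e_k\|\le\alpha_k\rho_k$ for all $k$. Algorithm (1) is preserved when all vectors are multiplied by $\varepsilon>0$ and $\varphi$ is replaced by $\varepsilon^2\varphi(\cdot/\varepsilon)$. Hence (3) is only a normalization, and the choice $\rho_k\equiv1$ covers all errors for which $\{e_k/\alpha_k\}$ is bounded. Define

$$E_n=\sup\,\big(\varphi(w_n)-\min\varphi\big),\qquad V_n=\sup\ \frac1{\sigma_n}\sum_{k=1}^n\beta_k\big(\varphi(v_k)-\min\varphi\big),$$

where the suprema are taken over all admissible data in $H$. By convexity $E_n\le V_n$, and it is $V_n$ that is estimated in [2]. Set $B_n(0)=K_n$ and

$$B_n(\theta)=K_n+\Big(\sum_{k=1}^n\kappa_k^{1/\theta-1}\alpha_k\rho_k^2\Big)^{\theta},\qquad0<\theta\le1 .$$

Our main result, Theorem 4, says that under (H1) and (H2)

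$$E_n\asymp\frac{1}{\sigma_n}B_n\Big(\max\Big\{0,1-\frac2d\Big\}\Big),\qquad V_n\asymp\frac1{\sigma_n}B_n\Big(1-\frac2{d+1}\Big).\tag{4}$$

Both exponents are read as $1$ when $d=\infty$.

Thus, for $\alpha_k=1/(k+1)$, $\beta_k=k^b$ and $\rho_k\equiv1$, the factor $\log n$ in (2) should be replaced by $1$ in the plane, by $(\log n)^{1/3}$ in $\mathbb R^3$, and by $(\log n)^{1/2}$ in $\mathbb R^4$. It cannot be lowered in infinite dimension. Theorem 1 also treats summable errors. In Sect. 4 we assume in addition that $\{\kappa_k\}$ is bounded, and show that for $d\ge3$ Güler's order holds for all admissible data if and only if $\sum\alpha_k\rho_k^2<\infty$.

Three earlier ideas enter the proofs. The comparison of $v_k$ with the Tikhonov path $J_{\tau_k}u$ comes from [18] and [2]. Convex functions whose sublevel sets have non-summable Hausdorff distances were used by Bolte, Daniilidis, Ley and Mazet [3] to show that the Kurdyka–Łojasiewicz inequality can fail in the plane; our examples exploit the same phenomenon quantitatively. The dimension enters through a count of caps of height $h$ and width $\sqrt h$, as in the approximation of convex bodies by polytopes [4, 6].

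## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\Lambda$, $\alpha_1$ and $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letters $c,C$ denote positive constants of this kind, and $x_+=\max\{x,0\}$. Since $\kappa_1=\alpha_1$, we have $1\lesssim K_n$.

We assume that $\min\varphi=0$. Replacing $\varphi$ by $\tau_1\varphi$ and $\beta_k$ by $\beta_k/\tau_1$ changes none of $v_k$, $\kappa_k$, $\sigma_nE_n$, $\sigma_nV_n$, so we also assume that $\tau_1=1$.

For a proper, convex, lower semicontinuous $\psi\ge0$ with resolvents $J_t$, put

$$M_t(x)=\min_y\big\{t\psi(y)+\tfrac12\|y-x\|^2\big\}.$$

This function is nondecreasing and concave in $t$. It is convex in $x$, with gradient $x-J_tx$ (Moreau [11]). Outside Lemmas 1 and 4, $M_t$ and $J_t$ refer to $\psi=\varphi$. We shall use the resolvent identity in the form

$$J_{\tau_k}x=J_{\beta_k}\big(\alpha_kx+(1-\alpha_k)J_{\tau_k}x\big).\tag{5}$$

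**Lemma 1** *Let $0<s<t$ and $D=M_t-M_s$. For all $x,x'$,*

(i) $\|J_tx-J_sx\|^2\le(t-s)\big(\psi(J_sx)-\psi(J_tx)\big)$;

(ii) $\|J_tx-J_sx\|^2\le\dfrac{t-s}{t+s}\big(\|J_tx-x\|^2-\|J_sx-x\|^2\big)$;

(iii) $(t-s)\psi(J_tx)\le D(x)\le2D(x')+\|x-x'\|^2$.

*In particular, $\psi(J_tx)$ is nonincreasing in $t$.*

*Proof* Strong convexity gives

$$t\psi(J_sx)+\tfrac12\|J_sx-x\|^2\ge t\psi(J_tx)+\tfrac12\|J_tx-x\|^2+\tfrac12\|J_tx-J_sx\|^2,$$

and the same inequality with $s$ and $t$ interchanged. Their sum is (i). Their sum with weights $s$ and $t$ is (ii).

The first inequality in (iii) follows by taking $y=J_tx$ in the definition of $M_s(x)$. The function $M_t-\frac12\|\cdot\|^2$ is an infimum of affine functions and $M_s$ is convex, so $D-\frac12\|\cdot\|^2$ is concave. Hence $D(x)+D(2x'-x)\le2D(x')+\|x-x'\|^2$, and $D\ge0$ gives the second inequality. □

The next lemma is a summed variant of a well-known lemma of Xu [17].

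**Lemma 2** *Let $x_k,s_k,\omega_k\ge0$ and $a_k\in[0,1]$, with $\omega_k$ nonincreasing. If $x_{k+1}\le(1-a_k)x_k+a_k\omega_k+s_k$ for $1\le k<n$, then*

$$\sum_{k\le n}a_k(x_k-\omega_k)_+\le x_1+\omega_1+\sum_{k<n}s_k .$$

*Proof* The numbers $y_k=(x_k-\omega_k)_+$ satisfy $a_ky_k\le y_k-y_{k+1}+s_k+\omega_k-\omega_{k+1}$ for $k<n$. Add these inequalities and $a_ny_n\le y_n$. □

From now on (H1) and (H2) are in force. Let $Q=4(1+\Lambda)\ge8$. Given $n$, we split $\{1,\dots,n\}$ into the blocks

$$I_j=\{k\le n:\ Q^{j-1}\le\tau_k<Q^j\},\qquad j=1,\dots,\nu,$$

where $n\in I_\nu$. None of them is empty, because $\tau_{k+1}<Q\tau_k$. Put $N_j=\sum_{k\in I_j}\alpha_k$, with $N_j=0$ for $j>\nu$.

For $j\ge1$, let $r_j=\rho_k$, where $k\ge1$ is the least index with $\tau_k\ge Q^{j-1}$; if there is none, let $r_j=0$. The sequence $\{r_j\}$ is nonincreasing and does not depend on $n$, and $r_{j+1}\le\rho_k\le r_j$ on $I_j$. Finally, let

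$$Y(0)=\max_jN_j,\qquad Y(\theta)=\Big(\sum_jN_j^{1/\theta}r_j^2\Big)^\theta\quad(0<\theta\le1).$$

**Lemma 3** *We have $N_j\ge1/\Lambda$ for $j<\nu$, and $Y(0)\asymp K_n$. Moreover $K_n+Y(\theta)\asymp B_n(\theta)$, with constants that may also depend on $\theta$.*

*Proof* If $j<\nu$ and $I_j=\{a,\dots,b\}$, then $\tau_a\le(1+\Lambda)Q^{j-1}$ and $\tau_{b+1}\ge Q^j$. So $4\le\tau_{b+1}/\tau_a\le e^{\Lambda N_j}$, which gives the first claim.

Since $\kappa_k=\sum_{i\le k}\alpha_i\tau_i/\tau_k$, for $k\in I_j$ we have

$$\frac1Q\sum_{i\in I_j,\ i\le k}\alpha_i\le\kappa_k\le\sum_{l\le j}Q^{l-j+1}N_l .\tag{6}$$

This gives $Y(0)\asymp K_n$. Let $\theta>0$ and $\gamma=1/\theta$. The left inequality in (6) yields $\sum_{k\in I_j}\kappa_k^{\gamma-1}\alpha_k\ge Q^{1-\gamma}N_j^\gamma/\gamma$. Therefore

$$\sum_{k\le n}\kappa_k^{\gamma-1}\alpha_k\rho_k^2\gtrsim\sum_jN_j^\gamma r_{j+1}^2\ge Y(\theta)^\gamma-Y(0)^\gamma .$$

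By the right inequality in (6), Jensen's inequality and the monotonicity of $r_j$, the same sum is $\lesssim\sum_j\sum_{l\le j}Q^{l-j}N_l^\gamma r_l^2\lesssim Y(\theta)^\gamma$. □

The last two lemmas contain the geometry. The first limits the values of a convex function at the proximal points of nearby anchors.

**Lemma 4** *Let $m,l\ge1$ be integers, $\theta=\frac{m-1}{m+1}$ and $L\ge1$. Let $\psi:\mathbb R^m\to[0,+\infty]$ be proper, convex and lower semicontinuous, with domain in the closed ball of radius $3$ about $0$. There are $b_1,\dots,b_l\ge0$ with*

$$\sum_{j\le l}b_j\le M_{Q^{l-1}}(0)+6L$$

*and with the following property. If $j\le l$, $t\ge Q^{j-1}$, $f\ge0$ and $y,g\in\mathbb R^m$ satisfy*

$$\psi(y)\le2f,\qquad\psi\ge\tfrac12f+\langle g,\cdot-y\rangle,\qquad\|y+tg\|\le Lr_j,$$

*then $Q^jf\le C\big(b_j+b_j^{1-\theta}(Lr_j)^{2\theta}\big)$, where $C$ depends only on $Q$ and $m$.*

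*Proof* Let $D_j=M_{Q^{j-1}}-M_{Q^{j-2}}$. Let $b_j$ and $h_j$ be the mean and the maximum of $D_j$ on the sphere $\|x\|=Lr_j$.

Put $W_j=D_1+\dots+D_j=M_{Q^{j-1}}-M_{1/Q}$. The gradient of $W_j$ is a difference of two points of the domain of $\psi$, so $W_j$ is $6$-Lipschitz. Its means over the spheres of radii $Lr_j$ and $Lr_{j+1}$ thus differ by at most $6L(r_j-r_{j+1})$. Summation by parts gives $\sum_{j\le l}b_j\le W_l(0)+6Lr_1$, which proves the first assertion.

By Lemma 1(iii), $D_j\ge h_j/4$ within distance $\sqrt{h_j/2}$ of a point where the maximum is attained. If $r_j>0$, the normalized measure of this spherical cap gives

$$b_j\ge c_m\,h_j\min\Big\{1,\frac{\sqrt{h_j}}{Lr_j}\Big\}^{m-1}.$$

If $r_j=0$, then $b_j=h_j$. In either case $h_j\le C_m\big(b_j+b_j^{1-\theta}(Lr_j)^{2\theta}\big)$.

It remains to show that $h_j\ge Q^{j-1}f/4$. If $g=0$, then $\psi\ge f/2$ and this follows from Lemma 1(iii). Otherwise choose $s\ge t$ such that $x=y+sg$ has norm $Lr_j$. The affine minorant of $\psi$ and the test point $y$ give, respectively,

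$$M_s(x)\ge\tfrac12sf+\tfrac12s^2\|g\|^2,\qquad M_{s/Q}(x)\le\tfrac2Qsf+\tfrac12s^2\|g\|^2 .$$

So $(M_s(x)-M_{s/Q}(x))/s\ge f/4$. For fixed $x$, this quotient is nonincreasing in $s$ by concavity. Hence $D_j(x)\ge Q^{j-1}f/4$. □

**Lemma 5** *Let $2\le m\le\infty$, and let $h_1,h_2,\dots$ satisfy*

$$0\le h_j\le r_j^2\qquad\text{and, if }m<\infty,\qquad\sum_{j:\,r_j>0}h_j^{(m+1)/2}\,r_j^{1-m}\le1 .\tag{7}$$

*If $d=m$ or $d=m+1$, there are a proper, convex, lower semicontinuous $\varphi\ge0$ on $H$ with $\varphi(0)=0$, and points $u,u_1,u_2,\dots$, such that*

$$\|u\|\lesssim1,\qquad\|u_j-u\|\lesssim r_j,\qquad\varphi(J_tu_j)\ge Q^{-j}h_j\quad\text{for }0<t\le Q^j .$$

*If $d=m+1$, which includes the case $d=m=\infty$, then $\varphi$ can be taken affine on its domain.*

*Proof* Replace $h_j$ by $\sup_{i\ge j}2^{j-i}h_i$. Since $r_j$ is nonincreasing, we still have $h_j\le r_j^2$, and the sum in (7) is at most $2$. In addition, now $h_{j+1}\le2h_j$.

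*Step 1.* Let $H_0$ be a Hilbert space of dimension $m-1$. We find $a_j\in H_0$ and $c_j\in\mathbb R$ with $\|a_j\|\le2r_j$, $|c_j|\lesssim1$ and

$$c_j+h_j\le\tfrac12\|a_j\|^2,\qquad c_j+h_j\le\tfrac12\|a_j-a_i\|^2+c_i\quad(i>j),\qquad c_{j+1}\le c_j+h_j .\tag{8}$$

If $m=\infty$, take $c_j=0$ and mutually orthogonal $a_j$ of norm $2r_j$.

If $m<\infty$, a diagonal argument shows that it is enough to treat $j\le l$, with bounds independent of $l$. Let $\Omega_j$ be the closed ball of radius $r_j$ about $0$, and put $U_{l+1}=\frac12\|\cdot\|^2$. For $j=l,l-1,\dots,1$, let $a_j$ maximize $U_{j+1}$ on $\Omega_j$, and set

$$c_j=U_{j+1}(a_j)-h_j,\qquad U_j=\min\big\{U_{j+1},\ \tfrac12\|\cdot-a_j\|^2+c_j\big\}.$$

The first two inequalities in (8) hold by construction, and they give $c_j\le\frac12$. The third follows from $c_j+h_j=\max_{\Omega_j}U_{j+1}\ge U_{j+1}(a_{j+1})=c_{j+1}$.

To bound $c_j$ from below, note that on $\Omega_j$

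$$U_{j+1}-U_j\le\big(h_j-\tfrac12\|\cdot-a_j\|^2\big)_+ .$$

So passing from $U_{j+1}$ to $U_j$ lowers the mean over $\Omega_j$ by at most $h_j(2h_j/r_j^2)^{(m-1)/2}$, and not at all if $r_j=0$. Each $U_j$ is $2$-Lipschitz on the unit ball, so its means over $\Omega_j$ and $\Omega_{j-1}$ differ by at most $2(r_{j-1}-r_j)$. These losses have a bounded sum, and $U_{l+1}\ge0$. Hence the mean of $U_{j+1}$ over $\Omega_j$ is at least $-C$, and so is its maximum $c_j+h_j$.

*Step 2.* In $H_0\times\mathbb R$ define

$$y_j=(a_j,s_j),\quad s_j=\tfrac12\|a_j\|^2+c_j,\qquad n_j=(a_j,-1),\qquad A_j(y)=Q^{-j}\big(h_j+\langle n_j,y-y_j\rangle\big).$$

A direct computation gives

$$Q^jA_j(y_i)=h_j+c_j-c_i-\tfrac12\|a_i-a_j\|^2,\qquad Q^jA_j(0)=h_j+c_j-\tfrac12\|a_j\|^2 .$$

By (8), $A_j(0)\le0$, and $A_j(y_i)\le0$ for $i>j$. For $i\le j$,

$$A_j(y_i)\le Q^{-j}(h_i+\dots+h_j)\le Q^{-j}(2^{j-i+1}-1)h_i\le Q^{-i}h_i=A_i(y_i).$$

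Consequently the Lipschitz convex function $\psi=\max\{0,\sup_jA_j\}$ satisfies

$$\psi(0)=0,\qquad\psi(y_j)=Q^{-j}h_j,\qquad Q^{-j}n_j\in\partial\psi(y_j).$$

*Step 3.* Choose $0<S\lesssim1$ with $s_j+S\ge1$ for all $j$. For $d=m$, identify $H$ with $H_0\times\mathbb R$ and take

$$\varphi=\psi,\qquad u=(0,-S),\qquad u_j=y_j+(s_j+S)n_j=\big((1+s_j+S)a_j,\,-S\big).$$

Then $\|u_j-u\|\lesssim r_j$, and $J_tu_j=y_j$ for $t=(s_j+S)Q^j\ge Q^j$. Since $\varphi(J_tu_j)$ is nonincreasing in $t$, the assertion follows.

For $d=m+1$, identify $H$ with $(H_0\times\mathbb R)\times\mathbb R$. Let $\varphi(y,\zeta)=\zeta$ if $\zeta\ge\psi(y)$, and $\varphi(y,\zeta)=+\infty$ otherwise. Then $(Q^{-j}n_j,0)\in\partial\varphi(y_j,\psi(y_j))$. The same argument applies to the points $(u,0)$ and $(u_j,\psi(y_j))$, because $\psi(y_j)\le r_j$. □

## 3 Main results

We start with upper bounds which hold in every Hilbert space.

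**Theorem 1** *Assume (H1), and let $\{v_k\}$ be generated by (1).*

(i) *If (3) holds and $\sum\|e_k\|\le1$, then $\sum_{k\le n}\beta_k\varphi(v_k)\lesssim K_n$.*

(ii) *If (H2) holds and the data are admissible, then $\sum_{k\le n}\beta_k\varphi(v_k)\lesssim K_n+\sum_{k\le n}\alpha_k\rho_k^2$.*

*The constants do not depend on $d$.*

*Proof* In both cases induction gives $\|v_k-z\|\le2$, so $\|v_k-u\|\le3$. Put $f_k=\varphi(v_k)$ and

$$g_k=\frac{\alpha_ku+(1-\alpha_k)v_{k-1}+e_k-v_k}{\beta_k}\in\partial\varphi(v_k),\qquad\xi_k=v_k+\tau_kg_k-u .$$

Then

$$\alpha_k\xi_k=e_k+(1-\alpha_k)(v_{k-1}-v_k).\tag{9}$$

Let $z_k=J_{\tau_k}u$, and write

$$p_k=\|v_k-z_k\|,\qquad q_k=\|v_{k-1}-z_k\|,\qquad\mu_k=\|z_{k+1}-z_k\|.$$

Since $M_t(u)\le\frac12$, we have $\|z_k-u\|\le1$. From (5), Lemma 1(ii) and (H1),

$$p_k\le(1-\alpha_k)q_k+\|e_k\|,\qquad q_{k+1}\le p_k+\mu_k,\qquad\sum_k\frac{\mu_k^2}{\alpha_k}\le\Lambda .\tag{10}$$

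The function $\Phi_k=\tau_k\varphi+\frac12\|\cdot-u\|^2$ is $1$-strongly convex, its minimizer is $z_k$, and $\xi_k\in\partial\Phi_k(v_k)$. Hence $G_k=\Phi_k(v_k)-\min\Phi_k$ satisfies

$$0\le G_k\le\langle\xi_k,v_k-z_k\rangle-\tfrac12p_k^2\le\tfrac12\|\xi_k\|^2 .\tag{11}$$

Let $\Delta_k=M_{\tau_k}(u)-M_{\tau_k/2}(u)$. Then

$$\tau_kf_k\le2G_k+2\Delta_k\le\|\xi_k\|^2+2\Delta_k,\qquad\sum_{k\le n}\alpha_k\Delta_k\lesssim K_n .\tag{12}$$

The first estimate comes from $M_{\tau_k/2}(u)\le\Phi_k(v_k)-\frac12\tau_kf_k$. For the second, note that $\Delta_k\le M_{Q^j}(u)-M_{Q^{j-2}}(u)$ on $I_j$. These differences have sum at most $1$, and $N_j\lesssim K_n$.

(i) By (9), (11) and the inequality $2\langle v_{k-1}-v_k,v_k-z_k\rangle\le q_k^2-p_k^2$,

$$\alpha_kG_k\le\|e_k\|p_k+\tfrac12\big((1-\alpha_k)q_k^2-p_k^2\big).$$

By (10), $q_{k+1}^2\le p_k^2+\alpha_kq_k^2+2\mu_k^2/\alpha_k+2\|e_k\|\mu_k$. Therefore

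$$\alpha_kG_k\le\tfrac12(q_k^2-q_{k+1}^2)+\frac{\mu_k^2}{\alpha_k}+\|e_k\|(p_k+\mu_k).$$

So $\sum\alpha_kG_k\lesssim1$. As $\beta_kf_k=\alpha_k\tau_kf_k$, assertion (i) follows from (12).

(ii) We prove a blockwise estimate, which will be needed again: there are $\varepsilon_j\ge0$ such that

$$\sum_{k\in I_j}\alpha_k\|\xi_k\|^2\le CN_jr_j^2+\varepsilon_j,\qquad\sum_{j\le\nu}\varepsilon_j\lesssim K_n .\tag{13}$$

Together with (12) and Lemma 3, this gives (ii).

By (10) and convexity of the square, $q_{k+1}^2\le(1-\alpha_k)q_k^2+2\alpha_k\rho_k^2+2\mu_k^2/\alpha_k$. Also $p_k\le\max\{q_k,\rho_k\}$. Lemma 2 therefore yields

$$\sum_k\alpha_k(p_k^2-2\rho_k^2)_+\lesssim1 .\tag{14}$$

For $k\ge2$ let $G_k'=\Phi_k(v_{k-1})-\min\Phi_k\ge0$. The subgradient inequality and (9) give

$$(1-\alpha_k)(G_k'-G_k)\ge\alpha_k\|\xi_k\|^2-\alpha_k\rho_k\|\xi_k\|.$$

Since $\alpha_kG_k\le\frac12\alpha_k\|\xi_k\|^2$, it follows that

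$$G_k+\tfrac14\alpha_k\|\xi_k\|^2\le G_k'+\alpha_k\rho_k^2 .$$

Put $\Gamma_k=(1+2\Lambda\alpha_k)G_k$ and $\Gamma_0=0$. By (H1) and (12),

$$G_k'\le G_{k-1}+(\tau_k-\tau_{k-1})f_{k-1}\le\Gamma_{k-1}+2\Lambda\alpha_{k-1}\Delta_{k-1}.$$

By (11), $2\Lambda G_k\le\frac18\|\xi_k\|^2+8\Lambda^2p_k^2$. Combining these three inequalities, we obtain

$$\Gamma_k+\tfrac18\alpha_k\|\xi_k\|^2\le\Gamma_{k-1}+C_1\alpha_k\rho_k^2+s_k,\tag{15}$$

where $C_1=1+16\Lambda^2$ and $s_k=2\Lambda\alpha_{k-1}\Delta_{k-1}+8\Lambda^2\alpha_k(p_k^2-2\rho_k^2)_+$. For $k=1$, (15) holds with some $s_1\lesssim1$, because $\|\xi_1\|\le4/\alpha_1$. By (12) and (14), $\sum_{k\le n}s_k\lesssim K_n$.

Let $\omega_j=16\Lambda C_1r_j^2$. As $\Gamma_k\le2\Lambda\|\xi_k\|^2$, (15) implies

$$\Big(1+\frac{\alpha_k}{16\Lambda}\Big)(\Gamma_k-\omega_j)\le\Gamma_{k-1}-\omega_j+s_k,\qquad k\in I_j .$$

Let $X_j$ be the value of $\Gamma$ at the index preceding $I_j$. Iterating over the block, we get for $j<\nu$

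$$X_{j+1}\le\pi_jX_j+(1-\pi_j)\omega_j+\sum_{k\in I_j}s_k,\qquad\pi_j=\prod_{k\in I_j}\Big(1+\frac{\alpha_k}{16\Lambda}\Big)^{-1}.$$

Here $\pi_j\le1-c$, since $N_j\ge1/\Lambda$. Lemma 2 gives $\sum_{j\le\nu}(X_j-\omega_j)_+\lesssim K_n$.

Finally, summing (15) over $I_j$,

$$\tfrac18\sum_{k\in I_j}\alpha_k\|\xi_k\|^2\le\omega_j+C_1N_jr_j^2+(X_j-\omega_j)_++\sum_{k\in I_j}s_k .$$

We have $\omega_j\lesssim N_jr_j^2$ for $j<\nu$, and $\omega_\nu\lesssim1$. This proves (13). □

In finite dimension the errors do less harm, and passing to the mean $w_n$ saves one more dimension.

**Theorem 2** *Assume (H1), (H2) and $d<\infty$. Then $\sigma_nV_n\lesssim B_n\big(1-\frac2{d+1}\big)$. If $d\ge2$, then also $\sigma_nE_n\lesssim B_n\big(1-\frac2d\big)$.*

*Proof* Fix admissible data and keep the notation of the preceding proof.

*Claim.* Let $1\le m\le d$, $\theta=\frac{m-1}{m+1}$ and $\mathcal S\subset\{1,\dots,n\}$. Suppose that a function $\psi$ as in Lemma 4 and vectors $y_k,g_k'\in\mathbb R^m$ satisfy

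$$\psi(y_k)\le2f_k,\qquad\psi\ge\tfrac12f_k+\langle g_k',\cdot-y_k\rangle,\qquad\|y_k+\tau_kg_k'\|\le\|\xi_k\|\qquad(k\in\mathcal S).\tag{16}$$

Then $\sum_{k\in\mathcal S}\beta_kf_k\lesssim B_n(\theta)$.

By (12) and (13), the blocks with $\varepsilon_j\ge N_jr_j^2$ together contribute $\lesssim K_n$. We remove them from $\mathcal S$. In each remaining block, $r_j>0$ and $\sum_{k\in I_j}\alpha_k\|\xi_k\|^2\lesssim N_jr_j^2$.

Assign $k\in\mathcal S\cap I_j$ to the class $\mathcal S_L$, where $L$ is the least of the numbers $1,2,4,\dots$ with $\|\xi_k\|\le Lr_j$. Then

$$\sum_{k\in\mathcal S_L\cap I_j}\alpha_k\lesssim L^{-2}N_j .$$

This is trivial for $L=1$, and it is Chebyshev's inequality for $L\ge2$.

Fix $L$ with $\mathcal S_L\neq\emptyset$. Let $I_l$ be the last block meeting $\mathcal S_L$, and let $k\in\mathcal S_L\cap I_l$. We have

$$\tau_kf_k\le\langle\tau_kg_k,v_k-z\rangle\le2(3+L).$$

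Testing with $y_k$, we see that the envelope of $\psi$ satisfies $M_{Q^{l-1}}(0)\le2\tau_kf_k+\frac92\lesssim L$. Lemma 4 thus provides numbers $b_j$ with $\sum_{j\le l}b_j\lesssim L$. By Hölder's inequality,

$$\sum_{k\in\mathcal S_L}\beta_kf_k\lesssim L^{-2}\sum_{j\le l}N_j\big(b_j+b_j^{1-\theta}(Lr_j)^{2\theta}\big)\lesssim L^{-1}Y(0)+L^{\theta-1}Y(\theta).$$

Since $\theta<1$, we may sum over $L=1,2,4,\dots$. Lemma 3 completes the proof of the Claim.

For the bound on $V_n$, apply the Claim with $m=d$, $\mathcal S=\{1,\dots,n\}$, $y_k=v_k-u$, $g_k'=g_k$, and $\psi=\varphi(u+\cdot)$ restricted to the ball of radius $3$.

Now let $d\ge2$. Since $\varphi$ is the supremum of its affine minorants, it suffices to bound $\sigma_n\ell(w_n)=\sum_{k\le n}\beta_k\ell(v_k)$ uniformly over affine $\ell\le\varphi$. Let $\lambda=\|\nabla\ell\|$. As $\ell(z)\le0$, we have $\ell(v_k)\le2\lambda$, and we may assume $\lambda>0$. We divide the indices with $\ell(v_k)>0$ into three groups.

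(a) *Indices with $\lambda\tau_k\le12$.* If $i$ is the last of them, they contribute at most $2\lambda\sigma_i\le24\kappa_i\le24K_n$.

(b) *Indices with $\lambda\tau_k>12$ and $\|g_k\|>\lambda/2$.* Here $\|\xi_k\|\ge\tau_k\|g_k\|-3\ge\lambda\tau_k/4$, so

$$\lambda\beta_k\le\frac{16\,\alpha_k\|\xi_k\|^2}{\lambda\tau_k}.$$

By (13), the sum of $\alpha_k\|\xi_k\|^2$ over any one block is $\lesssim K_n$. Hence these indices contribute $\lesssim K_n\sum_{j:\,\lambda Q^j>12}(\lambda Q^j)^{-1}\lesssim K_n$.

(c) *The set $\mathcal S$ of remaining indices.* For these, $\|g_k\|\le\lambda/2$. Let $P$ be the orthogonal projection onto the hyperplane $\Pi=\{\ell=0\}$. Put $y_k=Pv_k$, and let $g_k'$ be the component of $g_k$ parallel to $\Pi$. For $i,k\in\mathcal S$,

$$\|y_i-v_i\|=\frac{\ell(v_i)}\lambda\le\frac{f_i}\lambda,\qquad\text{so}\qquad|\langle g_k,y_i-v_i\rangle|\le\tfrac12f_i .\tag{17}$$

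For $y\in\Pi$ with $\|y-Pu\|\le3$ define

$$\psi(y)=\max\Big\{0,\ \max_{k\in\mathcal S}\big(f_k+\langle g_k,y-v_k\rangle\big)\Big\},$$

and let $\psi=+\infty$ on the rest of $\Pi$.

Since $f_k+\langle g_k,v_i-v_k\rangle\le f_i$, (17) gives $\psi(y_i)\le\frac32f_i$. With $i=k$, it also gives $\psi\ge\frac12f_k+\langle g_k',\cdot-y_k\rangle$ on $\Pi$. Moreover $y_k+\tau_kg_k'=P(u+\xi_k)$. Thus (16) holds once $\Pi$ is identified with $\mathbb R^{d-1}$, with origin at $Pu$. The Claim with $m=d-1$ shows that

$$\sum_{k\in\mathcal S}\beta_k\ell(v_k)\le\sum_{k\in\mathcal S}\beta_kf_k\lesssim B_n(1-2/d).\qquad\square$$

We turn to lower bounds. The term $K_n$ is present even without errors.

*Example 1* Fix $i\le n$ and a unit vector $u$. Let $\lambda=1/(2\tau_i)$, $\varphi(x)=\lambda|\langle x,u\rangle|$, $v_0=u$ and $e_k=0$. Then $v_k=t_ku$, where

$$t_k=\big(\alpha_k+(1-\alpha_k)t_{k-1}-\lambda\beta_k\big)_+ .$$

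For $k\le i$ we have $\lambda\beta_k\le\alpha_k/2$, so $t_k\ge\frac12$ by induction. Hence $\sigma_n\varphi(w_n)\ge\lambda\sigma_i/2=\kappa_i/4$. It follows that $\sigma_nV_n\ge\sigma_nE_n\ge K_n/4$, and that Theorem 1(i) is sharp.

The other term of $B_n(\theta)$ is produced by errors which steer the iterates through the proximal points of Lemma 5.

**Theorem 3** *Assume (H1) and (H2). Let $2\le m\le\infty$, and let $\{h_j\}$ satisfy (7). If $d=m$ or $d=m+1$, there are admissible data, with $v_0=u$ and $\min\varphi=0$, such that*

$$\sum_{k\le n}\beta_k\varphi(v_k)\ge c\sum_jN_jh_j-CK_n\qquad\text{for every }n .$$

*If $d=m+1$, they can be chosen so that the left-hand side equals $\sigma_n\varphi(w_n)$.*

*Proof* Let $\eta\in(0,\frac14]$. It will be fixed below, and until then no constant depends on it. Rescaling the objects of Lemma 5, we obtain $\varphi$, $u$ and $u_j$ with $0\in F$ and

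$$\|u\|\le1,\qquad\|u_j-u\|\le\eta r_j,\qquad\varphi(J_tu_j)\ge c\eta^2Q^{-j}h_j\quad(0<t\le Q^j).\tag{18}$$

When $d=m+1$, we take $\varphi$ affine on its domain. This gives the last assertion.

*The errors.* Let $v_0=v_0^*=u$. If $Q^{j-1}\le\tau_k<Q^j$, put $v_k^*=J_{\tau_k}u_j$, and let $e_k$ be the projection of

$$\alpha_k(u_j-u)+(1-\alpha_k)(v_k^*-v_{k-1})$$

onto the closed ball of radius $\alpha_k\rho_k$ about $0$. These data are admissible and do not depend on $n$.

In this proof we write $p_k=\|v_k-v_k^*\|$ and $\mu_k=\|v_k^*-v_{k-1}^*\|$. By (5) with $x=u_j$ and nonexpansivity,

$$p_k\le\big((1-\alpha_k)p_{k-1}+\mu_k+\alpha_k(\eta r_j-\rho_k)\big)_+ .\tag{19}$$

*The length of the target path.* Fix $n$ and let $L_j=\sum_{k\in I_j}\mu_k$. By Lemma 1(i) and the Cauchy–Schwarz inequality, the curve $t\mapsto J_tu_j$, $Q^{j-2}\le t\le Q^j$, has squared length at most $Q^j\varphi(J_{Q^{j-2}}u_j)$. By Lemma 1(iii), this is

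$$\lesssim M_{Q^{j-2}}(u)-M_{Q^{j-3}}(u)+\eta^2r_j^2 .$$

For $j\ge2$, the change of anchor from $u_{j-1}$ to $u_j$ adds at most $2\eta r_{j-1}$ to $L_j$. Also $\mu_1\le2$. The differences of $M_t(u)$ above and the differences $r_{j-1}^2-r_j^2$ have bounded sums. Hence

$$L_j^2\le C\eta^2r_j^2+\delta_j,\qquad\delta_j\ge0,\quad\sum_j\delta_j\lesssim1 .$$

Let $X_j$ be the value of $p$ at the index preceding $I_j$, so that $X_1=0$, and let $q=e^{-1/\Lambda}$. For $j<\nu$, (19) and $N_j\ge1/\Lambda$ give $X_{j+1}\le qX_j+L_j+\eta r_j$. Thus

$$X_{j+1}^2\le qX_j^2+\frac{(L_j+\eta r_j)^2}{1-q}.$$

By Lemma 2, there are $\delta_j'\ge0$ such that

$$(X_j+L_j)^2\le C_2\eta^2r_j^2+\delta_j',\qquad\sum_{j\le\nu}\delta_j'\lesssim1 .\tag{20}$$

We now fix $\eta=\big(8\Lambda\sqrt{C_2+1}\big)^{-1}$.

*Reaching the target.* Call $j$ good if $j<\nu$, $\delta_j'<\eta^2r_j^2$ and $r_{j+1}\ge r_j/2$. In a good block, $r_j>0$ and $\rho_k-\eta r_j\ge r_j/4$. So (19) shows that

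$$p_k\le p_{k-1}+\mu_k-\tfrac14\alpha_kr_j\qquad\text{whenever }p_k>0 .$$

If $p_k=0$, then trivially $p_k\le p_{k-1}+\mu_k$. Summing over the block and using (20),

$$\sum_{k\in I_j,\ p_k>0}\alpha_k\le\frac{4(X_j+L_j)}{r_j}\le\frac1{2\Lambda}\le\frac{N_j}2 .$$

At the other indices of the block $v_k=v_k^*$, and (18) gives $\beta_k\varphi(v_k)\gtrsim\alpha_kh_j$. Therefore

$$\sum_{k\le n}\beta_k\varphi(v_k)\gtrsim\sum_{j\text{ good}}N_jh_j .$$

If $j\le\nu$ is not good, then $j=\nu$, or $r_j^2\le\delta_j'/\eta^2$, or $r_j^2\le\frac43(r_j^2-r_{j+1}^2)$. So the sum of $r_j^2$ over these $j$ is $\lesssim1$. Since $h_j\le r_j^2$ and $N_j\lesssim K_n$, the corresponding terms $N_jh_j$ have sum $\lesssim K_n$. □

**Theorem 4** *Assume (H1) and (H2), and let $1\le d\le\infty$. Then, for all $n\ge1$,*

$$\sigma_nE_n\asymp B_n\Big(\max\Big\{0,1-\frac2d\Big\}\Big),\qquad\sigma_nV_n\asymp B_n\Big(1-\frac2{d+1}\Big),$$

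*with constants depending only on $\Lambda$, $\alpha_1$ and $d$.*

*Proof* The upper bounds follow from Theorem 1(ii), Theorem 2 and $E_n\le V_n$.

For the lower bounds, let $\theta$ be the exponent in question. If $Y(\theta)\le Y(0)$, in particular if $\theta=0$, then Example 1 and Lemma 3 suffice.

Otherwise take $m=d-1$ for $E_n$ and $m=d$ for $V_n$. Then $m\ge2$ and $\theta=\frac{m-1}{m+1}$, with $\theta=1$ if $m=\infty$. Put

$$h_j=r_j^2\Big(\frac{N_j}{Y(\theta)}\Big)^{1/\theta-1}\quad(j\le\nu),\qquad h_j=0\quad(j>\nu).$$

Then $h_j\le r_j^2$ and $\sum_jN_jh_j=Y(\theta)$. For $m<\infty$, the sum in (7) equals $\sum_jr_j^2(N_j/Y(\theta))^{1/\theta}=1$.

By Theorem 3 and Example 1, the quantity to be estimated is at least

$$\max\big\{cY(\theta)-CK_n,\ K_n/4\big\}\gtrsim K_n+Y(\theta).$$

Lemma 3 completes the proof. □

*Remark 1* Under (H1) and (H2), $V_n$ in $\mathbb R^d$ has the same order as $E_n$ in $\mathbb R^{d+1}$. In this sense, the use of Jensen's inequality in the proof of (2) loses exactly one dimension.

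*Remark 2* Let $\alpha_k=(k+1)^{-a}$ with $0<a<1$, and $\beta_k=k^b$ with $b\ge0$. Then both $K_n$ and $\sum_{k\le n}\alpha_k$ are of order $n^{1-a}$. By Example 1, the order in (2) is already attained on the real line with no errors.

## 4 The case when $\{\kappa_n\}$ is bounded

Condition (H1) gives $\tau_{k+1}-\tau_k\le\Lambda\beta_k$, and hence $\kappa_k\ge(\Lambda+1/\alpha_1)^{-1}$. So boundedness of $\{\kappa_k\}$ means that $\alpha_k$ is of the order of $\beta_k/\sigma_k$. By Example 1, this is the only case under (H1) in which $E_n$ can be of Güler's order $1/\sigma_n$.

In this section the constants may also depend on $\sup_k\kappa_k$. We write

$$S_n=3+\sum_{k\le n}\alpha_k\rho_k^2 .$$

Since $\kappa_k\asymp1$, Theorem 4 takes the following form.

**Corollary 1** *Assume (H1), (H2) and $\sup_k\kappa_k<\infty$. Then*

$$E_n\asymp\frac{S_n^{\max\{0,\,1-2/d\}}}{\sigma_n},\qquad V_n\asymp\frac{S_n^{1-2/(d+1)}}{\sigma_n}.$$

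The extremal data in Theorem 4 depend on $n$. One choice of data does almost as well for all large $n$, and it loses nothing when $d=\infty$.

**Theorem 5** *Assume (H1), (H2), $\sup_k\kappa_k<\infty$ and $3\le d\le\infty$. If $S_n\to\infty$, there are admissible data such that*

$$\varphi(w_n)-\min\varphi\ge\frac{c\,S_n^{1-2/d}}{\sigma_n(\log S_n)^{4/d}}\qquad\text{for all large }n .$$

*Consequently, $\varphi(w_n)-\min\varphi=O(1/\sigma_n)$ holds for every choice of admissible data if and only if $\sum_k\alpha_k\rho_k^2<\infty$.*

*Proof* Let $m=d-1$, and put

$$R_j=3+\sum_{i\le j}r_i^2,\qquad h_j=r_j^2\,(R_j\log^2R_j)^{-2/d}.$$

These numbers do not depend on $n$, and $h_j\le r_j^2$. For $d<\infty$, the sum in (7) equals

$$\sum_j\frac{r_j^2}{R_j\log^2R_j}\le\int_3^\infty\frac{dx}{x\log^2x}<1 .$$

By Lemma 3, $N_j\asymp1$ for $j<\nu$, $N_\nu\lesssim1$, and $R_\nu\asymp S_n$. Theorem 3 gives admissible data with

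$$\sigma_n\varphi(w_n)\ge c\sum_{j<\nu}h_j-C\ge c\,(R_\nu-4)(R_\nu\log^2R_\nu)^{-2/d}-C$$

for every $n$. The right-hand side tends to infinity, and the first assertion follows. The second assertion follows from the first and Corollary 1. □

*Example 2* Let $\alpha_k=1/(k+1)$, $\beta_k=k^b$ and $\rho_k=(\log(k+2))^{-\gamma}$, with $b,\gamma\ge0$. Then (H1) and (H2) hold, and $\{\kappa_k\}$ is bounded. For $2\le d\le\infty$ and $n\ge3$, with constants depending on $b$, $\gamma$ and $d$,

$$n^{b+1}E_n\asymp\begin{cases}(\log n)^{(1-2\gamma)(1-2/d)},&0\le\gamma<\frac12,\\[2pt](\log\log n)^{1-2/d},&\gamma=\frac12,\\[2pt]1,&\gamma>\frac12 .\end{cases}$$

The case $\gamma=0$ corresponds to bounded $\{e_k/\alpha_k\}$, so for these parameters (2) is sharp precisely in infinite dimension. For $0<\gamma\le\frac12$, the errors satisfy the condition $\|e_k\|/\alpha_k\to0$ used in [2] for strong convergence, yet Güler's order fails for suitable fixed data in $\mathbb R^3$. For summable errors, Theorem 1(i) gives the order $n^{-b-1}$ in every Hilbert space.

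*Remark 3* Our lower bounds concern the means $w_n$ of [2] and the cumulative sums $\sum\beta_k\varphi(v_k)$, and they need not hold for other averages. In Example 2, summing inequality (31) of [2] over $n/2<k\le n$ gives the order $1/\sigma_n$ for the mean of those iterates, as with suffix averaging in [12]. We make no claim for parameters outside (H1), such as an oscillating ratio $\beta_k/\alpha_k$, or $\alpha_k$ of order $1/(k\log k)$ with constant $\beta_k$.
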